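\documentclass{llncs}

\RequirePackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\hist}{\mathsf{hist}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The Price of Breaking the $1/n$ Barrier\\ in Multi-party Interactive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An adversary who corrupts a $1/n$ fraction of the communication among $n$ parties can silence one of them. We ask how much more noise interactive coding can tolerate if it may give up on $t\le n/8$ parties and treat them as Byzantine. We consider protocols with a static speaking order on a complete network.

For every error rate $\delta$ up to a small constant times $t/n$, we give a deterministic, computationally inefficient compiler with perfectly balanced communication. Its overhead is $\mathrm{poly}(n)\cdot(n/t)^{O(\delta n)}$, whatever the length of the protocol. The exponential is necessary: on sufficiently long protocols and for $1/n\le\delta\le1/2$, simulations with a fixed speaking order need overhead $\Omega((n/t)^{\lfloor\delta n\rfloor})$ in the worst case. At constant overhead they therefore tolerate only an $O(1/n)$ fraction of errors, even if $n/8$ parties are sacrificed. A bound of the same form holds for adaptive simulations that use timeouts but no pre-shared secrets, up to a factor that accounts for the information in the timing. In contrast, timeouts and one-way functions together give constant overhead at a constant error rate $\delta$, with $O(\delta n)$ parties lost. This last result is for efficient adversaries and for protocols with at least $n^3$ messages, each as long as the security parameter.
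\end{abstract}

\section{Introduction}

The theory founded by Shannon \cite{Sha48} protects a single message from a constant fraction of errors at a constant cost, and Schulman \cite{Sch92,Sch93} achieved the same for a conversation between two parties. With $n$ parties, the tolerable fraction of adversarial errors falls to $O(1/n)$. Some party sends at most a $1/n$ fraction of the communication, and the adversary can erase all of it.

This attack harms only one party, and distributed protocols are routinely designed to survive the loss of many. One may therefore suspect that the barrier is an artifact of asking every party to succeed. A $\delta$ fraction of errors suffices to cut off about $\delta n$ parties. Perhaps the others can carry on, regarding the victims as Byzantine. If so, every protocol that tolerates $\Omega(n)$ Byzantine faults could be made to tolerate a constant fraction of channel errors.

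Lewko and Vitercik \cite{LV15} point in this direction. They spread the work of a central coordinator over all the parties, and they present this as a first step toward stronger error resilience for distributed tasks such as Byzantine agreement.

We determine the cost of this program up to a constant in the exponent and a polynomial in $n$. The reduction from channel errors to Byzantine faults exists, with balanced communication and with an overhead that does not depend on the length of the protocol. However, the overhead must be exponential in $\delta n$. We also show that timeouts and cryptography remove this cost when used together, although neither does so alone.

\subsection{Prior Work in the Multiparty Setting}

Rajagopalan and Schulman \cite{RS94} introduced multi-party interactive coding, for random noise. Logarithmic lower bounds on the overhead in that setting were proved in \cite{BEGH18,GK17}.

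For adversarial noise, Jain, Kalai and Lewko \cite{JKL15} obtained constant overhead at error rate $\Theta(1/n)$ by routing all messages through one party. Lewko and Vitercik \cite{LV15} rotate this role, which balances the communication for suitably regular protocols. Later compilers handle general topologies \cite{HS16}, asynchrony \cite{CGH19}, and insertions and deletions \cite{GKR19}. All of them require every party to succeed, and all tolerate an $O(1/n)$ fraction of errors.

Higher error rates have been reached by changing the model. Efremenko, Kol, Paramonov, Raz and Saxena \cite{EKPRS24} rule out attacks that concentrate on one party, and study the exchange of one-bit inputs over a broadcast channel. Fischer and Parter \cite{FP25} bound the number of faulty links at each party in each round. Aggarwal, Dani, Hayes and Saia \cite{ADHS20} assume private channels and let the communication grow with the number of errors. We keep public channels and a single error budget that can be spent anywhere, and we relax the goal instead.

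\subsection{Our Results}

Let $\pi$ be a protocol with a static speaking order on the complete network, which sends $L$ words of $w$ bits each. The binary case is $w=1$. Informally, a \emph{$(\delta,t)$-simulation} of $\pi$ with communication $T$ sends at most $T$ words, and after any $\delta T$ errors it leaves $n-t$ parties with views of one execution of $\pi$ in which the other $t$ are Byzantine. Its \emph{overhead} is $T/L$. It has a \emph{fixed order} if its pattern of communication is set in advance. Otherwise it uses \emph{timeouts}: as in \cite{LV15}, a party may stay silent at no cost. Section \ref{sec:prelim} gives the definitions. In each theorem, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:upper}
Let $1\le t\le n/8$ and $\delta\le ct/n$. Every such protocol $\pi$ has a deterministic, fixed-order $(\delta,t)$-simulation with communication $T$ such that:
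\begin{enumerate}
\item $T\le n^{C}(n/t)^{C\delta n}\cdot L$.
\item Every party sends exactly $T/n$ words.
\end{enumerate}
\end{theorem}

This range of $\delta$ is the natural one, since the adversary can silence $\lfloor\delta n\rfloor$ parties throughout. The next theorem shows that the exponential factor is necessary.

\begin{theorem}\label{thm:lower}
Let $1\le t\le n/8$ and $\delta\le 1/2$, and let $k$ be an integer with $1\le k\le\delta n$. For every $L\ge\max\{w,\;n^C(n/t)^{Ck}\}$ there is a protocol $\pi$ of $L$ words, computable in time polynomial in $L$, such that:
\begin{enumerate}
\item Every fixed-order $(\delta,t)$-simulation of $\pi$ has overhead at least $c\,(n/t)^k$. This holds even if the parties share secret randomness and the adversary only overwrites a predetermined set of words with zeros.
\item If $k\le\delta n/1000$, then every $(\delta,t)$-simulation of $\pi$ that uses timeouts, lasts $N$ time slots and has no pre-shared secrets has overhead at least
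\[ c\,(n/t)^k\cdot\frac{w}{w+\log N}. \]
\end{enumerate}
\end{theorem}

The last factor reflects that the timing of a word can carry $\log N$ bits. It is at least $1/2$ when $w\ge\log N$.

For fixed-order compilers that may lose $n/8$ parties, the two theorems give the following picture. Constant overhead forces $\delta=O(1/n)$. Overhead polynomial in $n$ is possible exactly when $\delta=O(\log n/n)$. A small constant error rate is achievable, and its optimal overhead is $2^{\Theta(n)}$.

Theorem \ref{thm:lower} does not cover simulations that use timeouts against an efficient adversary. In that case the exponential cost disappears. Let $L_i$ be the number of words that $P_i$ sends or receives in $\pi$.

\begin{theorem}\label{thm:crypto}
Assume that one-way functions exist, and let the word size $w$ be the security parameter. Let $\pi$ run in polynomial time, with $n^3\le L\le\mathrm{poly}(w)$. Then $\pi$ has a polynomial-time simulation that uses timeouts, needs no setup, lasts $O(L^2/n)$ slots, and satisfies:
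\begin{enumerate}
\item In every execution $P_i$ sends $O(L_i+L/n)$ words, so $T=O(L)$.
\item For every $\delta\le c$ and every polynomial-time adversary who makes at most $\delta T$ errors, at most $C\delta n$ parties are lost, except with negligible probability.
\end{enumerate}
\end{theorem}

We do not determine the constant in the exponent. The compiler of Theorem \ref{thm:upper} is neither explicit nor computationally efficient. Theorem \ref{thm:crypto} has constant overhead in communication but not in time.

\paragraph{Our Techniques.}
The lower bound comes from an adversary who moves. It divides the execution into periods and cuts off a new random set of $k$ parties in each. The parties cannot abandon everyone who is ever attacked. Whichever $t$ they finally abandon, only about a $(t/n)^k$ fraction of the periods leaves all the others connected. We must show that the remaining periods are nearly useless, although the parties may speculate and may invent the messages of the abandoned ones. We remove the periods one at a time, starting from the last, while keeping a short list that contains a correct partial transcript. Against timeouts, the adversary hides whom it has cut off by replacing the victims with copies whose inputs are resampled.

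The compiler follows the same accounting. It runs one simulation for each of $(n/t)^{O(\delta n)}$ sets of excluded parties. One of these simulations is noiseless in a small fraction of its steps, and nobody knows which steps those are. Rewinding after each detected error fails here, because the bad steps far outnumber the good ones. We instead let the votes that the parties \emph{cast} define a single virtual pebble. The pebble stays put unless everyone has located it, so noise mostly delays it. The parties then choose among the resulting candidate transcripts with a rotating coordinator, in the spirit of \cite{LV15}.

\subsection{Additional Related Work}

Giving up on a few correct parties goes back to the almost-everywhere agreement of Dwork, Peleg, Pippenger and Upfal \cite{DPPU88}. Moving transmission faults were studied by Santoro and Widmayer \cite{SW89}.

Our compiler uses Schulman's pebbles and history tree \cite{Sch93}. Lemma \ref{lem:labels} is a relaxation of tree codes close to that of Gelles, Moitra and Sahai \cite{GMS11}. List decoding for two-party protocols is due to \cite{GH14,BE14}. Decoding correctly in most of the uncorrupted steps, as in Lemma \ref{lem:decode}, is an idea from the two-party work of Gupta and Zhang \cite{GZ23}.

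The hard protocol is a form of pointer chasing \cite{NW93}, combined with a standard coded broadcast (see \cite{CT05}). Lemma \ref{lem:resample} uses the familiar method of defeating advice by solving many instances with it \cite{Aar05}. Running two inconsistent worlds is a classical attack on unauthenticated networks \cite{FLM86}. Retiring failed links and routes, as in Section \ref{sec:crypto}, resembles dispute control \cite{BH06}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base 2. We identify the party $P_i$ with its index $i\in[n]$.

\subsection{The Noiseless Protocol}

The protocol $\pi$ sends $L$ words, one after another. The sender and the receiver of each word are fixed in advance. The \emph{view} of a party consists of the words it has sent and received. Each word is determined by its sender's input and current view. Any randomness of $\pi$ is regarded as part of the inputs. A string of words, read as a partial transcript, is \emph{consistent with $P_i$} if every word that $P_i$ sends in it is the one that $\pi$ prescribes.

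Suppose that every party outputs a complete view. A set $S$ of parties \emph{survives} if each member follows $\pi$ within its own view, and any two members agree on the words exchanged between them. Equivalently, the members of $S$ hold their views of one execution of $\pi$ in which the other parties behave arbitrarily.

\subsection{More Details of Our Model}

A simulation runs for $N$ time slots. Each slot is assigned in advance to a sender and a receiver, and the sender either sends a word or stays silent. The simulation has a \emph{fixed order} if senders are never silent. The parties may use private and public coins. They share no secrets unless we say so.

The adversary sees everything that is sent. It may change, delete or insert a word in any slot, at the cost of one error. Insertions and deletions must be allowed, since silence would otherwise be a noiseless signal (an observation of Hoza; see \cite{LV15,GKR19}). Except in Theorem \ref{thm:crypto}, the adversary is computationally unbounded.

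\begin{definition}
A protocol is a \emph{$(\delta,t)$-simulation of $\pi$ with communication $T$}, where $T\ge L$, if the following holds for all inputs and every adversary who makes at most $\delta T$ errors. With probability at least $1/2$, the parties send at most $T$ words and some set of $n-t$ parties survives. For a fixed-order simulation we take $T=N$.
\end{definition}

\subsection{Echo Exchanges}

Suppose that the parties hold strings of equal length. In an \emph{echo exchange}, each party sends its string to everyone, and then relays to everyone the $n$ strings it has obtained. All these messages are padded to one length and encoded with a code of constant rate and constant relative distance. Each party takes the majority of the $n$ relayed versions of each string.

\begin{lemma}\label{lem:echo}
If an $\eta$ fraction of the words of an echo exchange is corrupted, then there is an \emph{exceptional set} $J$ of $O(\eta n)$ parties such that every party outside $J$ obtains the string of every party outside $J$.
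\end{lemma}

\begin{proof}
Only $O(\eta n^2)$ messages are decoded wrongly. Let $J$ contain the parties that send or receive at least $n/4$ of them. For $i,j\notin J$, fewer than $n/2$ of the two-hop routes from $P_i$ to $P_j$ contain such a message. \qed
\end{proof}

\subsection{Tree Labelings}

A \emph{subtree} of a rooted tree is a set of nodes that is closed under taking parents. Given labels on the nodes, a level of a subtree \emph{collides} if it contains two distinct nodes of the subtree with equal labels.

\begin{lemma}\label{lem:labels}
Let $\mu\ge1$, $0<\beta<1$ and $\sigma\ge2$. The $\sigma$-ary tree of depth $R$ can be labeled with strings of $O((\mu/\beta)\log\sigma)$ bits so that every subtree with at most $\mu R$ nodes has at most $\beta R$ colliding levels.
\end{lemma}

\begin{proof}
Choose independent uniform labels of $x$ bits. A subtree is described by its depth-first traversal, so there are at most $(\sigma+1)^{2\mu R}$ subtrees to consider. In a fixed subtree, a level with $m$ nodes collides with probability at most $2^{m-x}$, independently of the other levels. So more than $\beta R$ levels collide with probability at most $2^R\cdot2^{\mu R}\cdot 2^{-x\beta R}$. A union bound finishes the proof. \qed
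\end{proof}

\section{Our Compiler}\label{sec:compiler}

\subsection{Overview}

The compiler has three stages. In the first, each party computes a short list of candidate transcripts. In the second, the parties exchange their lists. In the third, they agree on what was exchanged and select one transcript. By repeating words we make the lengths of the stages equal up to a factor of 2. At most a $5\delta$ fraction of each stage is then corrupted.

Let $k=\lfloor C_1\delta n\rfloor$, where $C_1$ is a constant such that Lemma \ref{lem:echo} gives $|J|\le C_1\delta n$ whenever $\eta\le10\delta$. Since $\delta\le ct/n$, we may assume that $k\le t/8$.

We use a family $\cF$ of sets of size at most $t/2$ such that every set of at most $k$ parties lies in a member of $\cF$. If $k=0$, take $\cF=\{\emptyset\}$. Otherwise split the parties into at most $5kn/t$ groups of size at most $\lfloor t/(2k)\rfloor$, and take all unions of $k$ groups. Then
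\[ |\cF|\le(5en/t)^k\le(n/t)^{3k}. \]
The remaining parameters are
\[ \rho=\frac1{2|\cF|},\qquad R=\frac{8L}{\rho},\qquad \alpha=\frac{\rho}{16n},\qquad \beta=\frac{\rho}{16n^2},\qquad \mu=\frac1\alpha+3 . \]

\subsection{The First Stage}

The first stage has $R$ steps, each of which is one echo exchange. It runs one simulation for every $F\in\cF$, and these simulations share the exchanges. We describe the simulation for a fixed $F$. Only the parties outside $F$ vote in it.

\subsubsection{The pebble.}
The nodes of the protocol tree are the strings of words, and we extend the tree beyond depth $L$. A level is \emph{idle} if it lies beyond $L$ or its sender is in $F$. Let $z_F$ be the infinite path that has the zero word on the idle levels and follows $\pi$ on the other levels.

A \emph{move} is a word (go to that child), $B$ (go to the parent, if there is one) or $H$ (hold). A \emph{history} $h$ is a string of moves. It takes a pebble from the root to a node $\pos(h)$. Let $\Lambda_1$ be a labeling of the tree of histories given by Lemma \ref{lem:labels}.

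\subsubsection{Votes.}
The \emph{vote of $P_i$ on $h$} is the pair $(\Lambda_1(h),v)$, whose \emph{verdict} $v$ is defined as follows. If $\pos(h)$ is not consistent with $P_i$, then $v=B$. Otherwise, if $P_i$ is the next sender at $\pos(h)$, then $v$ is the word it would send. In all other cases $v$ is the zero word. Let $\Sigma$ be the set of all pairs of a label and a verdict, and let $\Lambda_2$ be a labeling of the tree of strings over $\Sigma$ given by Lemma \ref{lem:labels}.

A node at level $\tau$ of the \emph{joint tree} is a tuple $u=(u^i)_{i\notin F}$ of strings in $\Sigma^\tau$. Its label is $\Lambda(u)=(\Lambda_2(u^i))_{i\notin F}$. It also determines a history $\hist(u)$ of length $\tau$. The root has the empty history. If the parent of $u$ has history $h$, we look at the last votes in $u$ and append one move to $h$:
\begin{itemize}
\item If one of these votes has a label other than $\Lambda_1(h)$, append $H$.
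\item Otherwise, if one of them has verdict $B$, append $B$.
\item Otherwise append the verdict of the next sender at $\pos(h)$, or the zero word if the next level is idle.
\end{itemize}

\subsubsection{One step.}
Each $P_i$ with $i\notin F$ keeps a subtree $U_i$ of the joint tree, a \emph{guess} in $U_i$, and a set of \emph{spent} levels. At first the guess is the root, $U_i$ contains nothing else, and no level is spent. In step $\tau$ the party acts as follows.

\begin{enumerate}
\item \textbf{Vote.} It casts its vote on $\hist(u)$, where $u$ is its current guess.
\item \textbf{Exchange.} It sends the $\Lambda_2$-label of the string of all $\tau$ votes it has cast. Let $y_\tau$ be the tuple of labels that it obtains from the parties outside $F$.
\item \textbf{Guess.} For a node $u$ at level $\tau$, let $u_d$ be its ancestor at level $d$, and let $I(u)=\{d\le\tau: u_d\notin U_i\}$. This is an interval that ends at $\tau$. A level $d\in I(u)$ \emph{supports} $u$ if it is not spent and $\Lambda(u_d)=y_d$. Call $u$ \emph{affordable} if $\Lambda(u)=y_\tau$ and at least $\alpha|I(u)|$ levels support $u$.

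If there is an affordable node, the first one becomes the new guess, and the levels that support it become spent. Otherwise the first child of the old guess becomes the new guess. In both cases the new guess and its ancestors are added to $U_i$.
\end{enumerate}

At the end, $P_i$ lists each string of $L$ words that was a prefix of $\pos(\hist(u))$ for at least $4L$ of its $R$ guesses $u$. There are at most $2/\rho$ such strings.

\subsection{The Second and Third Stages}

Each party merges its lists and deletes the transcripts that are not consistent with it. The second stage is one echo exchange of the merged lists, padded to a common length. Each party now holds a \emph{table} with one row for every party.

The third stage has $K=200n$ phases, and the parties take turns as coordinator. The following procedure is run for all bits of the table in parallel. Party $P_i$ keeps an integer counter $x_i$. It starts at $K/100$ if the party's bit is 1, and at $-K/100$ otherwise. In each phase:

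\begin{enumerate}
\item Every party reports its counter to the coordinator.
\item The coordinator computes the $\lceil n/2\rceil$-th smallest report $m$. If at least $2n/3$ reports equal $m$, it announces the \emph{target} $m+\sgn(m)$, where $\sgn(0)=1$. Otherwise it announces the target $m$.
\item Every party moves its counter one unit toward the target it hears, unless the counter is already there.
\end{enumerate}

The reports of one party in one phase travel as a single codeword, and so do the targets sent to it. All these codewords have the same length, and the code has constant rate and constant relative distance. A party finally sets its bit to 1 if most of the targets it heard in the last $K/2$ phases were positive, and to 0 otherwise.

Each party then selects the lexicographically first transcript that occurs in at least $n-5t/8$ rows of its new table, if there is one, and outputs its own view in that transcript.

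\section{Measuring Progress}

We begin with the first stage. Fix $F\in\cF$, and call a step \emph{clean} if its exceptional set lies in $F$. Let $u^*_\tau$ be the node of the joint tree formed by the votes actually cast in the first $\tau$ steps. In a clean step $\tau$, every party outside $F$ obtains $y_\tau=\Lambda(u^*_\tau)$.

Let $U_i^*$ be the final subtree $U_i$ together with the path to $u^*_R$. An affordable guess that adds $x$ nodes spends at least $\alpha x$ of the $R$ levels. Every other guess adds one node. Hence
\begin{equation}\label{eq:size}
|U_i^*|\le R/\alpha+2R+1\le\mu R .
\end{equation}

\begin{lemma}\label{lem:decode}
Let $i\notin F$. For all but at most $(2\alpha+n\beta)R$ of the clean steps $\tau$, the guess that $P_i$ makes in step $\tau$ is $u^*_\tau$.
\end{lemma}

\begin{proof}
If a level of $U_i^*$ collides under $\Lambda$, then it collides under $\Lambda_2$ in the projection of $U_i^*$ to one of the coordinates. Each projection is a subtree with at most $\mu R$ nodes. So at most $n\beta R$ levels of $U_i^*$ collide. Call a level \emph{sound} if its step is clean and it does not collide. At a sound level $d$, the only node of $U_i^*$ with label $y_d$ is $u^*_d$.

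Suppose that $P_i$ guesses wrongly at a sound level $\tau$. An affordable guess would have had label $y_\tau$ and would have been correct. So no node was affordable, and in particular $u^*_\tau$ was not.

Consider the interval $I=I(u^*_\tau)$ at that moment, and a sound level $d\in I$. If $d$ were spent, then $U_i$ would contain a node at level $d$ with label $y_d$. That node would be $u^*_d$, which contradicts $d\in I$. So every sound level of $I$ supports $u^*_\tau$, and $I$ has fewer than $\alpha|I|$ sound levels.

Take these intervals for all wrong guesses at sound levels. A minimal subfamily with the same union covers no level more than twice. The union therefore contains at most $2\alpha R$ sound levels. \qed
\end{proof}

\begin{lemma}\label{lem:list}
If at least $\rho R$ steps are clean, then every party outside $F$ lists the first $L$ words of $z_F$.
\end{lemma}

\begin{proof}
Call step $\tau$ \emph{synchronized} if all parties outside $F$ guess $u^*_\tau$ in it. By Lemma \ref{lem:decode}, the number of synchronized steps is at least $\rho R-n(2\alpha+n\beta)R\ge 3\rho R/4=6L$.

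Let $h_\tau=\hist(u^*_\tau)$, and follow the pebble at $\pos(h_\tau)$. Let $v$ be its deepest ancestor on $z_F$. Our measure of progress is the depth of $v$ minus the distance from $v$ to the pebble. One move changes it by at most 1.

Suppose that all parties outside $F$ vote on $h_{\tau-1}$ in step $\tau$. If the pebble is on $z_F$, then no verdict is $B$, and the pebble advances along $z_F$. If it is off $z_F$, then its first deviation is at a level that is not idle. The sender of that level has verdict $B$, and the pebble backs up. In both cases the progress increases by 1. This happens in every step that follows a synchronized step.

Suppose instead that some $P_i$ votes on a history $h\ne h_{\tau-1}$. Then the pebble holds, unless $\Lambda_1(h)=\Lambda_1(h_{\tau-1})$. In that case level $\tau-1$ collides in $\hist(U_i^*)$, which by \eqref{eq:size} is a subtree with at most $\mu R$ nodes. So the progress decreases in at most $n\beta R\le L$ steps.

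From the $(2L+1)$-st synchronized step on, the progress is therefore at least $L$. At least $4L$ synchronized steps lie in this range. In each of them, every guess points to a node that extends the first $L$ words of $z_F$. \qed
\end{proof}

We turn to the third stage. A party is \emph{disturbed} in a phase if its message to the coordinator, or the reply, is decoded wrongly. Let $\eta nK$ be the number of pairs of a phase and a party disturbed in it. Then $\eta=O(\delta)$.

\begin{lemma}\label{lem:agree}
If $\eta\le10^{-5}$, then all but at most $8\eta n$ parties end with the same table. If all but at most $n/64$ parties started with the same value of some bit, then that table has this value.
\end{lemma}

\begin{proof}
Fix one bit, and let $\Phi=n^{-2}\sum_{i<j}|x_i-x_j|$. Its initial value $\Phi_0$ is at most $K/200$. Undisturbed parties move toward one target, so the distances among them never grow. Pairs that include a disturbed party add at most $2\eta K$ to $\Phi$ over the whole stage.

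Call a phase \emph{calm} if at most $n/100$ parties are disturbed in it. At most $100\eta K$ phases are not calm. A calm phase is \emph{advancing} if at least $2n/3$ reports equal $m$.

In a calm phase that is not advancing, more than $n/6$ reports lie strictly on one side of $m$, and at least $n/2$ reports do not lie on that side. So at least $(\frac16-\frac1{100})(\frac12-\frac1{100})n^2\ge n^2/16$ pairs of undisturbed parties get closer. Since $\Phi\ge0$, the total number of phases that are not advancing is at most
\begin{equation}\label{eq:phases}
16\Phi_0+132\eta K\le K/8 .
\end{equation}

Consider the true median, that is, the $\lceil n/2\rceil$-th smallest counter. It changes by at most 1 in each phase. In an advancing phase, more than $n/2$ counters move from $m$ to $m+\sgn(m)$, so the median does too, and its absolute value grows. After $j\ge K/2$ phases its absolute value is thus at least $j-K/4\ge K/4$. Its sign is therefore constant during the second half.

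The second half has at least $3K/8$ advancing phases, and their targets have this sign. A party that is disturbed in fewer than $K/8$ phases hears this sign more than $K/4$ times, and adopts it. At most $8\eta n$ parties are disturbed more often, and this set does not depend on the bit.

Finally, suppose that all but at most $n/64$ parties start with the same value. Then $\Phi_0\le K/3200$, and the left side of \eqref{eq:phases} is less than $K/100$. The median starts at distance $K/100$ from zero, on the side of this value, so it never changes sign. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:upper}]
In at least half the steps of the first stage, at most a $10\delta$ fraction of the words is corrupted. The exceptional set of each such step lies in a member of $\cF$. So some $F\in\cF$ has at least $\rho R$ clean steps. By Lemma \ref{lem:list}, one transcript occurs in the merged lists of at least $n-t/2$ parties.

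The exceptional set $J$ of the second stage has at most $t/8\le n/64$ members. For a small enough constant $c$, Lemma \ref{lem:agree} shows that all but at most $t/8$ parties end with one table, whose rows outside $J$ are genuine. Some transcript occurs in at least $n-5t/8$ of its rows, so these parties select the same transcript $z$. At least $n-3t/4$ of the rows that contain $z$ are genuine, and $z$ is consistent with their owners. At least $n-t$ of these owners select $z$, and they survive.

By Lemma \ref{lem:labels}, every label has $\mathrm{poly}(n/\rho)$ words. A table has $\mathrm{poly}(n/\rho)\cdot L$ words, and a counter has $O(\log n)$ bits. Hence $T=\mathrm{poly}(n/\rho)\cdot L$, which gives item 1. Echo exchanges are symmetric, and every party coordinates 200 phases. This gives item 2. \qed
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now prove Theorem \ref{thm:lower}. In this section $k$ is the integer in its statement, and
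\[ p=(t/n)^k,\qquad M=\lceil 6n/p\rceil,\qquad a=L^4 . \]
Recall that $L\ge(n/p)^C$ for a large constant $C$. Let $w'=w$ for item 1 and $w'=w+\log N$ for item 2. We must show that $Tw'=\Omega(Lw/p)$, so we may assume that $Tw'\le Lw/p$.

\subsection{The Hard Protocol}

Let $b=\lceil n/2\rceil\cdot n^{C_0}w$, for a large integer constant $C_0$. A \emph{path} of length $r$ is a sequence $z=(z_1,\dots,z_r)$ with $z_e\in(\{0,1\}^b)^n$. The input of $P_i$ is a function $f_i$ from the paths of length less than $\ell$ to $\{0,1\}^b$, where $\ell$ is set below. We draw the $f_i$ independently from a family whose values are uniform and $2L^5$-wise independent. Polynomials over a finite field give such a family, with evaluation in time $\mathrm{poly}(L)$.

The protocol builds a path in $\ell$ levels. At level $e$, each $P_i$ broadcasts $f_i(z_1,\dots,z_{e-1})$, and $z_e$ is the tuple of the results. A broadcast uses a Reed--Solomon code of length $n$ and dimension $\lceil n/2\rceil$, whose distance exceeds $n/2\ge4t$:

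\begin{enumerate}
\item The sender encodes its value and sends the $j$-th symbol to $P_j$, who forwards it to everyone.
\item The parties run binary Byzantine agreement. A party's input is 1 if the string of symbols it received is within distance $t$ of a codeword. We use a deterministic protocol with a static order and $\mathrm{poly}(n)$ communication \cite{BGP89}. Despite $t$ Byzantine parties, the others output a common bit, which is the input of one of them.
\item If this bit is 1, each party decodes to the nearest codeword. Otherwise the result is $0^b$.
\end{enumerate}

One level costs $O(n^2b/w)=n^{O(1)}$ words. We take as many levels as fit in $L$ words and pad the rest. Thus
\begin{equation}\label{eq:ell}
Lw=O(n^2b\ell)\qquad\text{and}\qquad \ell\ge L/n^{O(1)} .
\end{equation}

Given a set $S$ of $n-t$ parties, call a path $z$ \emph{valid} if $z_{e,i}=f_i(z_1,\dots,z_{e-1})$ for all $e$ and all $i\in S$.

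\begin{lemma}\label{lem:valid}
If $S$ survives, then its members compute the same valid path of length $\ell$ from their views.
\end{lemma}

\begin{proof}
In one broadcast, the strings received by two members of $S$ differ in at most $t$ positions. If the agreed bit is 1, one of these strings is within distance $t$ of a codeword. All of them are then within distance $2t$ of that codeword, and decode to it. So the members always obtain the same result. If the sender is in $S$, all the strings are within distance $t$ of its codeword, and the result is its value. \qed
\end{proof}

\subsection{The Attacks}

A sequence $J_1,\dots,J_M$ of $k$-sets of parties is \emph{spread} if no set of $t$ parties contains more than $2pM$ of its terms. A uniform $k$-set lies in a given $t$-set with probability at most $p$. By the Chernoff bound, independent uniform $k$-sets fail to be spread with probability at most $2^ne^{-pM/3}\le e^{-n}$.

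Both attacks divide the execution into $M$ periods and cut off $J_m$ in period $m$. The next lemma collects what we need from them. Let $X_i$ be the \emph{secret} of $P_i$, which consists of $f_i$ and its private coins, and let $X_{-j}$ denote all the secrets except $X_j$.

\begin{lemma}\label{lem:attack}
In the setting of either item of Theorem \ref{thm:lower}, there are a set $S$ of $n-t$ parties, a spread sequence $J_1,\dots,J_M$, and random records $H_0,\dots,H_M$ with the following properties. The record $H_0$ is empty, and $H_m$ is generated from $H_{m-1}$, the secrets, and fresh coins $\omega_m$.
\begin{enumerate}
\item The secrets are independent given $H_m$, for every $m$.
\item With probability at least $2^{-n-2}$, a fixed member of $S$ computes a valid path of length $\ell$ from $H_M$ and its own secret.
\item $H_m$ is a function of $H_{m-1}$ and two strings $W_m$ and $W'_m$. The first is generated from $H_{m-1}$ and the secrets in $J_m$, and the second from $H_{m-1}$ and the other secrets, using independent coins.
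\item For each $j$, the record $H_m$ determines a string $\sigma_{m,j}$. Given $(H_{m-1},\sigma_{m,j})$, the pair $(X_{-j},\omega_m)$ is independent of $X_j$ and determines $H_m$. In every outcome and for every $m$, some $j\in S$ has $|\sigma_{m,j}|<\gamma$ bits, for a fixed integer $\gamma=O(Tw'/(Mn))$.
\item Each of $H_m$, $(H_{m-1},W_m)$ and $(H_{m-1},\sigma_{m,j})$ takes at most $2^a$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Fixed order.} Divide the slots into $M$ consecutive periods of at most $\lceil T/M\rceil$ slots. In period $m$, the adversary overwrites with zeros every word sent by a member of $J_m$.

To choose the sets, take any spread sequence and rename the parties by a random permutation. The sequence remains spread, and each word is overwritten with probability $k/n$. So for some permutation the attack costs at most $\delta T$ errors.

This attack does not depend on the randomness of the simulation. We can therefore fix all that randomness, including any shared secrets, and keep success probability $1/2$ over the inputs. Some set $S$ then survives with probability at least $2^{-n-1}$.

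Let $H_m$ consist of the words delivered in the first $m$ periods. A value of $H_m$ places a separate constraint on each secret, which gives property 1. Lemma \ref{lem:valid} gives property 2. Property 3 holds with $W_m$ empty. Let $\sigma_{m,j}$ consist of the words delivered to and from $P_j$ in period $m$. This is the transcript of a two-party protocol between $P_j$ and everyone else, which gives the first claim of property 4. Some member of $S$ takes part in at most $2\lceil T/M\rceil/(n-t)$ slots of the period, which gives the second.

\medskip\noindent\textbf{Timeouts.} The adversary draws the sets $J_m$ independently and uniformly. At the start of period $m$ it creates a \emph{clone} of every party. The clone of $P_i$ starts from everything that $P_i$ has sent and received so far. Its secret is drawn afresh from the distribution of $X_i$, conditioned on producing that behavior. These samples use the coins $\omega_m$.

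The adversary then runs two noiseless worlds, slot by slot. The first contains the real parties outside $J_m$ and the clones of those in $J_m$. The second contains the real parties in $J_m$ and the clones of the others. Each real party is given what it receives in its own world. This costs an error only in a slot that crosses the cut defined by $J_m$ and carries a word in at least one world.

The period ends when the two worlds together have sent at least $g=\lceil40T/M\rceil$ words, in which case it is \emph{full}, or when the slots run out. So it contains at most $g+1$ words. After $M$ periods the adversary stops interfering.

Let $H_m$ record the words of both worlds in the first $m$ periods, with their slots. Condition on the public coins and the sets. As a function of the secrets, the probability of a value of $H_m$ is a constant times a product of $n$ indicators, one for the behavior of each real party. So given $H_m$, the secrets are independent, and each has the distribution from which its next clone is drawn.

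It follows that, given the past, the two worlds of period $m$ are independent and identically distributed, and their distribution does not depend on $J_m$. This has two consequences.

\begin{itemize}
\item Each word crosses the cut with probability at most $2k/n$. The expected number of errors is at most $(2k/n)M(g+1)\le84kT/n$. So the attack needs more than $\delta T$ errors with probability at most $0.09$. The actual adversary stops if its budget runs out.
\item Swapping the two transcripts of a period turns the words of real parties into words of clones, and conversely. So given the past, and given that the period is full, the real parties send at least $g/2$ words in it on average. Let $Z$ count the full periods that begin while the real parties have sent at most $T$ words. They send at most $T+g+1$ words in these periods, so $\mathbb{E}[Z]\le2(T+g+1)/g\le M/20+4$. Since $M\ge384$, we get $\Pr[Z=M]\le0.07$.
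\end{itemize}

If the simulation succeeds and $Z<M$, then some period is not full, so the slots have run out. Thus with probability at least $1/4$, the sequence is spread, the simulation ends within $M$ periods, and $n-t$ parties survive. Fix public coins and a spread sequence for which this remains true. Some set $S$ then gives property 2.

For property 3, let $W_m$ and $W'_m$ be the transcripts of the second and the first world, each run by itself until it has sent $g$ words or the slots run out. For property 4, let $\sigma_{m,j}$ list the words that the real $P_j$ sends and receives in period $m$, their slots, and the last slot of the period. This is again the transcript of a two-party protocol, now between $P_j$ and everything else, including the clones. Some member of $S$ sends or receives at most $2(g+1)/(n-t)$ words, and each is described by $O(w')$ bits.

In both attacks, the variables in property 5 are described by $O(Tw')=O(L^2/p)$ bits, which is at most $a$. \qed
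\end{proof}

\subsection{Removing the Periods}

Set
\[ q=2^nL^6,\qquad Q=(nq^3)^{M+1},\qquad \lambda=\lceil\log((q+1)Q)\rceil+1=O(M(n+\log L)) . \]

The next lemma is the main step. Suppose that a list of paths can be computed with little new information from a group $A$ of parties. Then we can resample the inputs outside $A$ and still find a valid path that is only a little shorter.

\begin{lemma}\label{lem:resample}
Let $A$ be a set of parties, and let $H,U,Y$ be random variables such that $U$ determines $(f_i)_{i\in A}$ and $Y$ determines $(f_i)_{i\notin A}$. Suppose that $H$ takes at most $2^a$ values, and that $U$ and $Y$ are independent given $H$. Let $\sigma(H,U,Y)$ be a function with at most $2^x$ values, and let $\cL$ be a list of at most $Q$ paths of length $r$ that is a function of $H$, $Y$ and $\sigma(H,U,Y)$. Let $d\le r$ be an integer with
\[ d\cdot b\cdot|A\cap S|\ge x+\lambda . \]
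Using fresh coins, draw $Y_1,\dots,Y_q$ independently from the distribution of $Y$ given $H$. Compute the $q$ lists obtained by putting $Y_e$ in place of $Y$, and let $\cL'$ consist of the prefixes of length $r-d$ of their paths. Then
\[ \Pr[\cL\text{ contains a valid path and }\cL'\text{ does not}]\le\frac{2a+1}{q+1} . \]
\end{lemma}

\begin{proof}
Put $Y_0=Y$. We may write $Y_e=\phi(H,\xi_e)$ for $0\le e\le q$, where the $\xi_e$ are identically distributed and independent of each other and of $(H,U)$. Let $Z_e$ be the first path in the $e$-th list that is valid for the functions given by $(U,Y_e)$, if there is one. Call $e$ \emph{lonely} if $Z_e$ exists and no $Z_{e'}$ with $e'\ne e$ has the same prefix of length $r-d$.

Prefixes of valid paths are valid, so the event in the lemma implies that $0$ is lonely. By symmetry, it suffices to show that the expected number of lonely indices is at most $2a+1$.

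Fix $\xi_0,\dots,\xi_q$. This does not change the distribution of $U$. Given $H$, the path $Z_e$ is specified by $e$, a value of $\sigma$, and a position in the list. So every sequence of $2a$ of the paths $Z_e$ belongs to a fixed collection of at most
\[ 2^a\big((q+1)2^xQ\big)^{2a} \]
sequences. Consider a sequence in this collection whose prefixes of length $r-d$ are distinct. For its paths to be valid, each $f_i$ with $i\in A\cap S$ must take prescribed values at $2ad\le2L^5$ distinct points. This has probability $2^{-2adb|A\cap S|}\le 2^{-2a(x+\lambda)}$.

Since $2^\lambda\ge2(q+1)Q$, a union bound shows that there are $2a$ or more lonely indices with probability at most $2^{a}\cdot2^{-2a}\le1/(q+1)$. The bound on the expectation follows. \qed
\end{proof}

When $\sigma$ is constant and $A$ meets $S$, we can take $d=\lambda$, and $\cL'$ depends only on $H$ and fresh coins. We call this the \emph{basic case} of the lemma.

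\begin{proof}[of Theorem \ref{thm:lower}]
Take the records from Lemma \ref{lem:attack}. For $m=M,\dots,0$ we build a list $\cL_m$ that is a function of $H_m$ and independent coins.

To start, take the one-path list from property 2, and let $j$ be another member of $S$. The basic case with $A=\{j\}$, $H=H_M$, $U=X_j$ and $Y=X_{-j}$ gives $\cL_M$. To pass from $\cL_m$ to $\cL_{m-1}$ we distinguish two cases. In every use of Lemma \ref{lem:resample}, the coins of the current list are included in $Y$.

\medskip\noindent\textbf{Case 1: $J_m$ meets $S$.} The complement of $J_m$ also meets $S$, because $k\le n/2$. We use property 3 and the basic case twice.
\begin{enumerate}
\item Take $A=J_m$ and $H=(H_{m-1},W_m)$. Let $U$ consist of the secrets in $J_m$, and $Y$ of the other secrets and $W'_m$. The new list depends only on $(H_{m-1},W_m)$ and coins.
\item Take $A=[n]\setminus J_m$ and $H=H_{m-1}$. Let $U$ consist of the secrets outside $J_m$, and $Y$ of the other secrets and $W_m$. The new list is $\cL_{m-1}$.
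\end{enumerate}
The paths lose $2\lambda$ levels.

\medskip\noindent\textbf{Case 2: $J_m$ misses $S$.} This case occurs at most $2pM$ times, since the sequence is spread. For each $j\in S$ we use property 4 and Lemma \ref{lem:resample} three times, starting from $\cL_m$.
\begin{enumerate}
\item Use the basic case with $A=\{j\}$, $H=(H_{m-1},\sigma_{m,j})$, $U=X_j$ and $Y=(X_{-j},\omega_m)$. The new list depends only on $(H_{m-1},\sigma_{m,j})$ and coins. Replace it by the empty list if $|\sigma_{m,j}|\ge\gamma$.
\item Take $A=[n]\setminus\{j\}$, $H=H_{m-1}$, $U=(X_{-j},\omega_m)$ and $Y=X_j$. Let $\sigma$ be $\sigma_{m,j}$ if this has fewer than $\gamma$ bits, and a special symbol otherwise. So $x=\gamma$, and we can take $d=\lambda+D$, where
\[ D=\left\lceil\frac{\gamma}{b(n-t-1)}\right\rceil . \]
The new list depends only on $(H_{m-1},X_{-j},\omega_m)$ and coins.
\item Use the basic case with $A=\{j\}$, $H=H_{m-1}$, $U=X_j$ and $Y=(X_{-j},\omega_m)$. The new list depends only on $H_{m-1}$ and coins.
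\end{enumerate}
Let $\cL_{m-1}$ be the union of the resulting lists over all $j\in S$. In every outcome, at least one of them was not emptied in the first step. The paths lose $3\lambda+D$ levels.

\medskip
Each period multiplies the size of the list by at most $nq^3$, so all the lists have at most $Q$ paths. We have used Lemma \ref{lem:resample} at most $3nM+1$ times, and the failure probabilities add up to at most $2^{-n-3}$. Put
\[ r=\ell-(3M+1)\lambda-2pMD , \]
and suppose that $r>\lambda$. Then the condition $d\le r$ of Lemma \ref{lem:resample}, for the current path length, held in every use. With probability at least $2^{-n-3}$, the list $\cL_0$ contains a valid path of length at least $r$. But $\cL_0$ is independent of the inputs, so this probability is at most $Q2^{-r}<1/q<2^{-n-3}$. This contradiction shows that $r\le\lambda$, and hence
\[ \ell\le O\big(M^2(n+\log L)\big)+O\!\left(\frac{p\,Tw'}{bn^2}\right). \]
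By \eqref{eq:ell} and $L\ge(n/p)^C$, the first term is at most $\ell/2$ when $C$ is large. Therefore $Tw'=\Omega(n^2b\ell/p)=\Omega(Lw/p)$, as required. \qed
\end{proof}

\section{Constant Overhead from Signatures and Timeouts}\label{sec:crypto}

Signatures let a party recognize an attack as it happens, and timeouts let everyone else wait for free while the party repeats itself. The remaining difficulty is to keep the lost parties from exhausting the others. We do this with a separate allowance for every link and every route.

One-way functions imply signatures that are existentially unforgeable under chosen-message attack \cite{NY89,Rom90}. After a polynomial rescaling of the security parameter, keys and signatures take $O(1)$ words. Every signed string below includes a tag for its type. Let $G=\lceil L/n^2\rceil\ge n$, and let $L_{ij}$ be the number of words that $P_i$ sends to $P_j$ in $\pi$.

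\subsection{The Simulation}

\subsubsection{Keys.}
Each party generates a key pair. The parties distribute their verification keys in one echo exchange, with every message padded to $\Theta(G)$ words.

\subsubsection{Transfers.}
A \emph{transfer} moves a packet of $O(1)$ words from $P_u$ to $P_v$. It has slots reserved for $G$ tries. In a try, $P_u$ signs the packet together with the number of the first slot of the try, and sends it. If the signature is valid, $P_v$ accepts the packet and returns a signed acknowledgment of that slot number.

If a valid acknowledgment arrives, $P_u$ stays silent for the remaining tries. Otherwise it records a \emph{strike} against the link $(u,v)$ and tries again. After $G$ strikes in total the link is \emph{dead}, and $P_u$ sends no further packets on it. A transfer from a party to itself is trivial.

\subsubsection{Routes.}
Suppose that the $e$-th word of $\pi$ goes from $P_i$ to $P_j$. We reserve one \emph{attempt} for each relay $r\in[n]$. An attempt consists of four transfers. The first two carry the word, signed by $P_i$ together with $e$, from $P_i$ through $P_r$ to $P_j$. If $P_j$ accepts this packet and the signature is valid, the other two carry a receipt for $e$, signed by $P_j$, back along the same route.

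Party $P_i$ makes the attempt only if it has no valid receipt for $e$ yet and the route $(i,r,j)$ is not retired. It retires a route after one attempt that brings no valid receipt, or after $\lceil2L_{ij}/n\rceil$ attempts in total. The relay also serves at most $\lceil2L_{ij}/n\rceil$ attempts on this route, and it forwards a receipt only in an attempt that it has served.

Party $P_j$ records a validly signed $e$-th word if one arrives, and the zero word otherwise. Every party computes its own words from the view recorded in this way, and outputs that view at the end.

\subsubsection{Caps.}
After the key exchange, whatever happens, $P_u$ sends at most $C_2((L_u+L_v)/n+G)$ words to $P_v$, where $C_2$ is a large constant.

\subsection{Counting the Lost Parties}

\begin{proof}[of Theorem \ref{thm:crypto}]
We have $\sum_vL_v=2L$, so summing the caps over $v$ gives item 1. The number of slots is $O(LnG)=O(L^2/n)$.

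The key exchange has $\Theta(L)$ words, so an $O(\delta)$ fraction of it is corrupted. By Lemma \ref{lem:echo}, all but $O(\delta n)\le n/4$ parties hold each other's true keys. Call these parties \emph{keyed}. The whole execution runs in polynomial time. So except with negligible probability, no signature is forged under a true key. We assume this from now on.

We first check that no cap is reached between keyed parties $P_u$ and $P_v$. Every transfer from $P_u$ to $P_v$ belongs to a route in which one of them is the relay and the other is an endpoint. Each such route contributes a bounded number of transfers per attempt, and its attempts are limited by the source or by the relay. This gives $O((L_u+L_v)/n+n)$ transfers. The number of tries exceeds the number of transfers by at most $G$. Each acknowledgment sent by $P_u$ answers a try that $P_v$ really made. So the cap is not reached if $C_2$ is large enough.

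Consequently, every strike on a link between keyed parties requires an error in the slots of that try. At most $\delta T/G=O(\delta n^2)$ such links die. Let $S$ consist of the keyed parties that are endpoints of fewer than $n/8$ of these links. Then $|S|\ge n-O(\delta n)$.

Fix $i,j\in S$. At least $n/2$ keyed relays $r$ are such that none of the four links on the route $(i,r,j)$ ever dies. Every attempt on such a route delivers the word and its receipt. These routes together allow at least $L_{ij}$ attempts, and each word uses at most one of them. So one of them is available for every word from $P_i$ to $P_j$. Party $P_i$ uses it unless it already holds a receipt, in which case $P_j$ has the word. Since $P_i$ signs only one word for each $e$, party $P_j$ records exactly the words that $P_i$ computed. Hence $S$ survives. \qed
\end{proof}

\begin{thebibliography}{EKPRS24}

\bibitem[Aar05]{Aar05} S. Aaronson. Limitations of quantum advice and one-way communication. \emph{Theory of Computing}, 2005.

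\bibitem[ADHS20]{ADHS20} A. Aggarwal, V. Dani, T. P. Hayes, and J. Saia. A scalable algorithm for multiparty interactive communication with private channels. In \emph{ICDCN}, 2020.

\bibitem[BE14]{BE14} M. Braverman and K. Efremenko. List and unique coding for interactive communication in the presence of adversarial noise. In \emph{FOCS}, 2014.

\bibitem[BEGH18]{BEGH18} M. Braverman, K. Efremenko, R. Gelles, and B. Haeupler. Constant-rate coding for multiparty interactive communication is impossible. \emph{Journal of the ACM}, 2018.

\bibitem[BGP89]{BGP89} P. Berman, J. A. Garay, and K. J. Perry. Towards optimal distributed consensus. In \emph{FOCS}, 1989.

\bibitem[BH06]{BH06} Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt. Efficient multi-party computation with dispute control. In \emph{TCC}, 2006.

\bibitem[CGH19]{CGH19} K. Censor-Hillel, R. Gelles, and B. Haeupler. Making asynchronous distributed computations robust to noise. \emph{Distributed Computing}, 2019.

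\bibitem[CT05]{CT05} C. Cachin and S. Tessaro. Asynchronous verifiable information dispersal. In \emph{SRDS}, 2005.

\bibitem[DPPU88]{DPPU88} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal. Fault tolerance in networks of bounded degree. \emph{SIAM Journal on Computing}, 1988.

\bibitem[EKPRS24]{EKPRS24} K. Efremenko, G. Kol, D. Paramonov, R. Raz, and R. R. Saxena. Information dissemination via broadcasts in the presence of adversarial noise. In \emph{CCC}, 2024. ECCC TR25-014.

\bibitem[FLM86]{FLM86} M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1986.

\bibitem[FP25]{FP25} O. Fischer and M. Parter. All-to-all communication with mobile edge adversary: Almost linearly more faults, for free. In \emph{PODC}, 2025.

\bibitem[GH14]{GH14} M. Ghaffari and B. Haeupler. Optimal error rates for interactive coding II: Efficiency and list decoding. In \emph{FOCS}, 2014.

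\bibitem[GK17]{GK17} R. Gelles and Y. T. Kalai. Constant-rate interactive coding is impossible, even in constant-degree networks. In \emph{ITCS}, 2017.

\bibitem[GKR19]{GKR19} R. Gelles, Y. T. Kalai, and G. Ramnarayan. Efficient multiparty interactive coding for insertions, deletions and substitutions. arXiv:1901.09863, 2019.

\bibitem[GMS11]{GMS11} R. Gelles, A. Moitra, and A. Sahai. Efficient and explicit coding for interactive communication. In \emph{FOCS}, 2011.

\bibitem[GZ23]{GZ23} M. Gupta and R. Y. Zhang. Efficient interactive coding achieving optimal error resilience over the binary channel. In \emph{STOC}, 2023.

\bibitem[HS16]{HS16} W. M. Hoza and L. J. Schulman. The adversarial noise threshold for distributed protocols. In \emph{SODA}, 2016.

\bibitem[JKL15]{JKL15} A. Jain, Y. T. Kalai, and A. Lewko. Interactive coding for multiparty protocols. In \emph{ITCS}, 2015.

\bibitem[LV15]{LV15} A. Lewko and E. Vitercik. Balancing communication for multi-party interactive coding. arXiv:1503.06381, 2015.

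\bibitem[NW93]{NW93} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.

\bibitem[NY89]{NY89} M. Naor and M. Yung. Universal one-way hash functions and their cryptographic applications. In \emph{STOC}, 1989.

\bibitem[Rom90]{Rom90} J. Rompel. One-way functions are necessary and sufficient for secure signatures. In \emph{STOC}, 1990.

\bibitem[RS94]{RS94} S. Rajagopalan and L. J. Schulman. A coding theorem for distributed computation. In \emph{STOC}, 1994.

\bibitem[Sch92]{Sch92} L. J. Schulman. Communication on noisy channels: A coding theorem for computation. In \emph{FOCS}, 1992.

\bibitem[Sch93]{Sch93} L. J. Schulman. Deterministic coding for interactive communication. In \emph{STOC}, 1993.

\bibitem[Sha48]{Sha48} C. E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal}, 1948.

\bibitem[SW89]{SW89} N. Santoro and P. Widmayer. Time is not a healer. In \emph{STACS}, 1989.

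\end{thebibliography}

\end{document}
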